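# Sharp Delay Limits for Asynchronous Douglas–Rachford Splitting in Nonconvex Federated Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much delay asyncFedDR, the asynchronous Douglas–Rachford method of Tran-Dinh, Pham, Phan and Nguyen, can tolerate. There are $n$ users with $L$-smooth nonconvex losses and a convex regularizer. The method has a stepsize $\eta$ and a relaxation parameter $\alpha$. We prove that some $\alpha$ works for all delays if and only if $\eta L<1/(n-1)$. From this threshold upward, and for $\alpha,\eta L\le 1/2$, the largest tolerated delay has order $n/(\alpha^2\eta L)$, whereas the known guarantee reaches $n/\sqrt\alpha$. If every user reports at least once in any $T$ iterations and the initial gap is $\Delta$, the best tuning needs $\Theta(T\min\{\sqrt{T/n},n\}L\Delta\varepsilon^{-2})$ iterations in the worst case. The negative results come from a piecewise quadratic example that oscillates forever. The matching guarantees come from a Lyapunov function whose weights are computed backward along the schedule.

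## 1 Introduction

Users in federated learning run at very different speeds, so it is attractive to apply each update as soon as it arrives. The method asyncFedDR [1] does this with Douglas–Rachford (DR) splitting. It handles nonconvex losses and a convex regularizer without any bound on data heterogeneity. However, for a maximum delay $\tau\ge n$, its guarantee requires $\alpha=O(n^2/\tau^2)$, however small $\eta$ is. A single straggler therefore forces every user to take tiny steps.

**Challenges.** Related convex methods need no delay bound, so this restriction could be an artifact of the proof. But the convex arguments track the distance to a solution, which is unavailable here. The nonconvex argument of [1] treats staleness as an error, and that error does not vanish as $\eta\to0$.

**Our goal and approach.** We seek the true range of parameters and the complexity it permits. For the negative results, we let a few slow users pull the others back and forth across a double well. For the positive results, we replace the uniform weights $1/n$ in the Lyapunov function of [1] by weights that depend on the schedule. They have total mass of order $\eta L$ and are capped at $1/n$ per user.

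**Contribution.**

- (a) A relaxation parameter that works for all delays exists exactly when $\eta L<1/(n-1)$.
- (b) For $1/(n-1)\le\eta L\le1/2$ and $\alpha\le1/2$, we find the largest tolerated delay up to an absolute constant.
- (c) We find the worst-case communication complexity of the optimally tuned method up to an absolute constant.

| | Analysis of [1] | This paper |
|---|---|---|
| Tolerated delay, in the range of (b) | $O(n/\sqrt\alpha)$ | $\Theta(n/(\alpha^2\eta L))$ |
| Largest $\alpha\eta L$ for delay $\tau\ge n$ | $O(n^2/\tau^2)$ | $\Theta(\max\{\sqrt{n/\tau},1/n\})$ |
| Iterations, in units of $L\Delta\varepsilon^{-2}$ | $T^3/n^2$ at best (Remark 5.2) | $\Theta(T\min\{\sqrt{T/n},n\})$ |

**Related work and comparison.** Themelis and Patrinos [2] found tight parameter ranges for nonconvex DR splitting without delays. The nonconvex asynchronous ADMM of Chang et al. [3] needs damping that grows like $\tau^2$, as in [1].

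Parameters independent of the delay are known for convex problems. Examples are DAve-RPG [4] and DEGAS [5], which includes a DR variant. For nonconvex asynchronous SGD, Koloskova, Stich and Jaggi [6] reduced the dependence on $\tau$ to a square root by counting concurrent jobs. Adaptive stepsizes remove this dependence [6, 7], and a recent preprint does so with constant stepsizes [8]. Asynchronous SGD keeps no per-user state, and it is this state that drives our example. We know of no earlier matching delay bounds for nonconvex DR splitting.

Our proofs borrow four ideas:

- the counting argument of [6];
- the Bregman form of the Lyapunov function, as in [9];
- the backward weights (absolute probability sequences) of consensus theory [10];
- the use of a proximal point to measure progress [11].

The new device is the cap on the weights, together with the rule that distributes weight in proportion to unused capacity.

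**Content.** Section 2 states the model. Section 3 gives the example, Section 4 the matching guarantees, and Section 5 the complexity. The proofs are in the Supplementary Document.

## 2 Nonconvex Optimization Model and Asynchronous Schedules

On a Euclidean space, with $n\ge2$, we consider
$$\min_x\ F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^nf_i .$$

**Assumption 2.1 (Problem).** Each $\nabla f_i$ is $L$-Lipschitz, $g$ is proper, closed and convex, and $F^\star:=\inf F>-\infty$.

Throughout, $\alpha\in(0,1]$ and $\lambda:=\eta L\in(0,1)$. This range contains that of [1, Theorem 4.1].

**The algorithm.** Start from $y_i^0=x^0$ and, for every $k\ge0$, let
$$x_i^k=\mathrm{prox}_{\eta f_i}(y_i^k),\quad \hat x_i^k=2x_i^k-y_i^k,\quad \tilde x^k=\frac1n\sum_i\hat x_i^k,\quad \bar x^k=\mathrm{prox}_{\eta g}(\tilde x^k).$$
At iteration $k$ only user $i_k$ changes:
$$y_{i_k}^{k+1}=y_{i_k}^k+\alpha(\bar x^{r_k}-x_{i_k}^k).$$
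We say that *job* $k$ *reads* $\bar x^{r_k}$ and is *written* at iteration $k$. This is [1, Algorithm 2], with the server initialized so that the formula for $\tilde x^k$, which the analysis of [1] uses, holds from $k=0$.

**Assumption 2.2 (Schedule).** We have $0\le r_k\le k$, and $i_l\ne i_k$ for $r_k\le l<k$. For some finite *window* $T$, every user occurs among any $T$ consecutive $i_k$.

The first condition says that a user works on one job at a time, as described in [1, Section 4.1]. The second is the deterministic case of the participation condition in [1, Assumption 4.1]. The *delay* of the schedule is $\sup_k(k-r_k)$, which is less than $T$.

**Lyapunov function.** Let $\phi_i:=\frac12\|\cdot\|^2-\eta f_i$ and
$$D_i(p,x):=\phi_i(p)-\phi_i(x)-\langle\nabla\phi_i(x),p-x\rangle .$$
Then $\hat x_i^k=\nabla\phi_i(x_i^k)$, and $D_i(p,x)$ lies between $\frac{1-\lambda}2\|p-x\|^2$ and $\frac{1+\lambda}2\|p-x\|^2$. The Lyapunov function of [1] is
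$$V^k=\min_p\Big\{F(p)+\frac1{n\eta}\sum_iD_i(p,x_i^k)\Big\},\tag{1}$$
and the minimizer is $\bar x^k$. The initial gap is $\Delta_0:=V^0-F^\star$.

**Gradient mapping.** Let $\mathcal G_\gamma(x):=\gamma^{-1}(x-\mathrm{prox}_{\gamma g}(x-\gamma\nabla f(x)))$ and $\mathcal G:=\mathcal G_{1/L}$. Since the proximal map is nonexpansive, $\mathcal G$ is $3L$-Lipschitz and $\|\mathcal G_\gamma(x)\|\le\mathrm{dist}(0,\partial F(x))$ for all $\gamma>0$.

**Definition 2.1.** The pair $(\alpha,\eta)$ *tolerates delay* $\tau$ if
$$\sum_k\mathrm{dist}(0,\partial F(\bar x^k))^2<\infty$$
for every problem, every $x^0$ and every schedule of delay at most $\tau$. The pair is *delay-free* if it tolerates every $\tau$.

Tolerance gives an $O(1/K)$ bound on the average of $\|\mathcal G_\eta(\bar x^k)\|^2$, which is the form of guarantee in [1].

## 3 An Oscillating Example and Its Consequences

**Illustrative example.** A fraction $\mu\approx\lambda$ of the users are slow, have zero loss, and hold a point $z$. The others are fast and share a double-well loss. Its concave part cancels the restoring force exerted by the slow users. The server therefore drifts in the direction of $\mathrm{sign}(z)$, even when $|z|$ is only of order $\alpha$.

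Suppose the slow users read $\bar x\approx1$ while $z\approx-\alpha/2$. As they compute, the server drifts to $-1$, which takes about $n/(\alpha^2\mu)$ iterations. Their stale update then moves $z$ to about $+\alpha/2$. This is the mirror image of the starting position, so the motion repeats.

Put $\delta_n:=1-\alpha+\alpha/n$ and $c_0:=10^{-6}$.

**Theorem 3.1.** *Suppose that*
$$(n-1)\lambda>\frac{2\delta_n}{\alpha+2\delta_n}.\tag{2}$$
*Then there are piecewise quadratic losses on $\mathbb R^2$ with $g=0$, a starting point, and a periodic schedule, satisfying Assumptions 2.1 and 2.2, such that $\inf_k\|\nabla F(\bar x^k)\|>0$.*

*If $(n-1)\lambda\ge1$, they can be chosen so that the window is at most $40n/(\alpha^2\lambda)$ and*
$$\|\nabla F(\bar x^k)\|^2\ge c_0\,\alpha^2\lambda^3L\Delta_0\qquad\text{for all }k .$$

**Remark 3.1.** No rule for selecting an output among the iterates repairs this failure. The oscillation also does not need a finely tuned start: the proof establishes it for a whole rectangle of positions of the two groups.

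## 4 Matching Convergence Guarantees

**Theorem 4.1.** *The pair $(\alpha,\eta)$ tolerates delay $\tau$ under each of the following conditions:*

- *(I) $\lambda\le(1-\alpha)/100$ and $\alpha^2\lambda\tau\le(1-\alpha)n/500$;*
- *(II) $\lambda\le\delta_n/(200n)$;*
- *(III) $(1+\lambda)\sqrt{\tau/n}<(1-\lambda)/\alpha-1/2$;*
- *(IV) $\chi:=1-(n-1)\lambda>0$ and $\alpha\le\chi^4/(121n^2)$.*

*Moreover, for a schedule with window $T$ and delay at most $\tau$, and for $K\ge6T$,*
$$\min_{k<K}\|\mathcal G(\bar x^k)\|^2\le\frac{C\,T\Delta_0}{\alpha\eta K}\cdot\begin{cases}1+\alpha^2\lambda T/n&\text{under (I)},\\1&\text{under (II)},\end{cases}\tag{3}$$
*where $C$ is an absolute constant.*

None of the four conditions involves $T$. Conditions (II) and (IV) do not involve $\tau$ either.

**Corollary 4.1 (Sharp limits).**

- *(a) There is an $\alpha\in(0,1]$ for which $(\alpha,\eta)$ is delay-free if and only if $\eta L<1/(n-1)$.*
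- *(b) Let $\alpha\le1/2$ and $1/(n-1)\le\eta L\le1/2$. Then the delay $n/(8000\alpha^2\eta L)$ is tolerated, and the delay $40n/(\alpha^2\eta L)$ is not.*
- *(c) For any $\alpha$, the pair is delay-free if $\eta L\le\delta_n/(200n)$, and is not if $\eta L>4\delta_n/n$.*

*Proof.* The right side of (2) is less than $1$ and at most $2\delta_n$, so Theorem 3.1 gives all the negative statements. Conditions (IV) and (II) give the positive statements in (a) and (c). In (b), condition (I) holds if $\lambda\le1/200$. Otherwise $\tau<n/(40\alpha^2)$, and
$$(1+\lambda)\sqrt{\tau/n}<\frac1{4\alpha}\le\frac{1-\lambda}\alpha-\frac12,$$
which is (III). ∎

**Remark 4.1 (Scope).** The constants are not optimized, and we do not determine the order of the finite tolerance as $\alpha\to1$. Our guarantees are pathwise and use both parts of Assumption 2.2. They do not cover the random schedules with unbounded gaps that [1] also allows.

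## 5 The Communication Complexity of asyncFedDR

Each iteration costs one download and one upload. Fix $T\ge n$ and $L,\Delta,\varepsilon>0$. Let $\mathcal K(\alpha,\eta)$ be the least $K$, possibly infinite, such that $\min_{k\le K}\|\mathcal G(\bar x^k)\|\le\varepsilon$ for every problem and start with $\Delta_0\le\Delta$ and every schedule with window $T$.

**Theorem 5.1.** *If $\varepsilon^2\le c_0L\Delta/(nT)$, then, with absolute constants,*
$$\inf_{0<\alpha\le1,\ 0<\eta<1/L}\mathcal K(\alpha,\eta)=\Theta\Big(T\min\Big\{\sqrt{T/n},\,n\Big\}\frac{L\Delta}{\varepsilon^2}\Big).$$
*This order is attained by $(\alpha,\eta L)=(\frac13\sqrt{n/T},\frac1{200})$ when $T\le n^3$, and by $(\frac12,\frac1{400n})$ when $T\ge n^3$.*

**Remark 5.1 (Comparison).** Synchronous DR splitting needs $O(L\Delta\varepsilon^{-2})$ rounds, and every user completes a fresh job within two windows. Measured in windows, the worst-case price of running asyncFedDR rather than waiting is therefore $\min\{\sqrt{T/n},n\}$. Moderate delays are best met by reducing $\alpha$, and very long ones by reducing $\eta$.

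**Remark 5.2 (The constant in [1]).** In the last summation of the proof of [1, Theorem 4.1], each Lyapunov decrement occurs up to $T+\tau+1$ times but is counted once. Lemma C.1 shows that a factor $T$ is needed. For $\tau\le n$, $\alpha=T^{-1/2}$, $\eta L=1/4$ and large $T$, the printed constant is $O(L\sqrt T)$, while the lemma forces $\Omega(LT^{3/2})$. The table in Section 1 restores this factor.

---

# Supplementary Document

## A The Analysis of the Oscillating Example

### A.1 Construction

Take an integer $1\le s\le n/2$ and $b\in(0,1]$, and put
$$\mu=\frac sn,\qquad \ell=\frac{b\mu}{1-\mu},\qquad\gamma=1-\alpha+\alpha\mu,\qquad\sigma=\alpha-(1-b)(\alpha+2\gamma).$$
Assume that $\ell\le\lambda$ and $\sigma>0$. Define
$$a=\frac{\sigma}{b+\gamma(1+b)},\qquad N=\Big\lceil\frac9{\alpha\mu b\sigma}\Big\rceil .$$
Since $\sigma\le b$ and $\mu\le\gamma<1$, we have $\sigma/3\le a<1$. Also $\ell\le b$.

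We first work on $\mathbb R$. Let $[x]$ be the projection of $x$ onto $[-1,1]$. The $s$ slow users have loss $0$. The $n-s$ fast users have the loss $\psi$ given by
$$\eta\psi'(x)=\ell(x-2[x]).$$
This loss is $L$-smooth and bounded below, with stationary points $0$ and $\pm2$.

One period of the schedule has three stages:

1. All slow users read.
2. In each of $N$ rounds, all fast users read and then all of them write.
3. All slow users write.

Assumption 2.2 holds with window $N(n-s)+s\le nN$.

Let $Y(x):=x+\ell(x-2[x])$ and $H(x):=x+b(x-2[x])$. When the fast users hold $x$ and the slow users hold $z$, the server holds
$$\bar x=x+\mu(z-H(x)).\tag{4}$$
Hence a fast round and the slow update are
$$Y(x^+)=Y(x)+\alpha\mu(z-H(x)),\qquad z^+=\gamma z+\alpha(x-\mu H(x)),\tag{5}$$
where the second formula uses the value of $x$ at the start of the period.

### A.2 An invariant pair of rectangles

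**Lemma A.1.** *Let*
$$\mathcal R=\{(x,z):\ 1\le x\le1+a,\ \ z=-(1-b)-t,\ \ ba\le t\le(1+b)a\}.$$
*One period maps $\mathcal R$ into $-\mathcal R$, and $-\mathcal R$ into $\mathcal R$. On a run started in $\mathcal R$, we always have $|z|\ge ba$ and $|\bar x^k|\le1+a$.*

*Proof.* The dynamics are odd, so it suffices to start in $\mathcal R$. By (5),
$$z^+-(1-b)=\sigma-\gamma t+\alpha(1-\mu(1+b))(x-1).$$
The last term lies in $[0,(1-\gamma)a]$, and $\sigma=ba+\gamma(1+b)a$. The right side therefore lies in $[ba,(1+b)a]$, as required.

The function $Y-\alpha\mu H$ has slopes $1-\ell-\alpha\mu(1-b)$ and $1+\ell-\alpha\mu(1+b)$. Both are nonnegative, so the map $x\mapsto x^+$ is nondecreasing. It fixes $x_*=-1-t/(1+b)\ge-1-a$, because $H(x_*)=z$. As $H$ is nondecreasing, $x_*\le x^+\le x$ whenever $x\ge x_*$.

While $x\ge-1$, each round lowers $Y(x)$ by at least $\alpha\mu t\ge\alpha\mu b\sigma/3$. Since $Y(1+a)-Y(-1)\le3$, the fast users are in $[-1-a,-1]$ after $N$ rounds.

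Finally, $\bar x$ is nondecreasing in the point held by each user. Fast points have modulus at most $1+a$, and slow points at most $H(1+a)$. Thus (4) gives $|\bar x^k|\le1+a$, also in the middle of a round. ∎

### A.3 The proof of Theorem 3.1

**Avoiding stationary points.** Take the separable sum of two copies of the construction, started at the same point of $\mathcal R$. In the second copy, give the slow users the bounded $L$-smooth loss $\xi$ with $\eta\xi'(x)=\ell(ba-|x|)_+$. Since $\mathrm{prox}_{\eta\xi}(z)=z$ for $|z|\ge ba$, both copies have the same trajectory.

Every server iterate is thus of the form $(x,x)$ with $|x|\le1+a$, and
$$\frac\eta\mu\nabla F(x,x)=\big(b(x-2[x]),\ \ b(x-2[x])+\ell(ba-|x|)_+\big).$$
Use the difference of the two components when $|x|\le ba/2$, and the first component otherwise. This gives
$$\|\nabla F(\bar x^k)\|\ge\frac{\mu b}{3\eta}\min\{\ell a,\,1-a\}>0.\tag{6}$$

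**A common starting point.** Let $y_i$ be the initial values that this run requires. Set $x^0=\frac1n\sum_iy_i$, and add $\langle c_i,\cdot\rangle$ to $f_i$, where $\eta c_i=x^0-y_i$. This shifts $y_i^k$ by $\eta c_i$ and $\hat x_i^k$ by $-\eta c_i$. As $\sum_ic_i=0$, it leaves $F$, $D_i$, $x_i^k$ and $\bar x^k$ unchanged. Now $y_i^0=x^0$ for all $i$.

**Choice of parameters.** Under (2), take $s=1$ and $b=\min\{1,(n-1)\lambda\}$. Then $\gamma=\delta_n$, $\ell\le\lambda$ and $\sigma>0$, which proves the first claim.

If $(n-1)\lambda\ge1$, take instead $b=1$ and $s=\lfloor n\lambda/(1+\lambda)\rfloor\ge1$. Then $\ell\le\lambda$, $\mu\ge\lambda/4$ and $\sigma=\alpha$, so $nN\le40n/(\alpha^2\lambda)$.

Here $a=\alpha/(1+2\gamma)$, so $\ell a\ge\alpha\mu/3$ and $1-a\ge2\mu/3$. By (6), the gradient norm is at least $\alpha\lambda^2/(144\eta)$. The points $x_i^0$, the point $\bar x^0$ and a minimizer of $F$ all lie in $[-2,2]^2$. Hence $\Delta_0\le16L+32/\eta\le48/\eta$. Since $144^2\cdot48<10^6$, the second claim follows. ∎

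## B The Analysis of Convergence

### B.1 Preparatory lemmas

For job $k$, with $i=i_k$, put
$$w_k=\bar x^{r_k}-x_i^k,\qquad d_k=x_i^{k+1}-x_i^k,\qquad u_k=\hat x_i^{k+1}-\hat x_i^k,$$
and $h_k=\eta(\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k))$. Since $y_i^k=x_i^k+\eta\nabla f_i(x_i^k)$,
$$d_k+h_k=\alpha w_k,\qquad d_k-h_k=u_k,\qquad\|h_k\|\le\lambda\|d_k\|.\tag{7}$$
The definition of $D_i$ and the nonexpansiveness of $\mathrm{prox}_{\eta g}$ give
$$D_i(p,x_i^{k+1})-D_i(p,x_i^k)=D_i(x_i^k,x_i^{k+1})-\langle u_k,p-x_i^k\rangle,\tag{8}$$
$$\|\bar x^t-\bar x^s\|\le\frac{1+\lambda}n\sum_m\|x_m^t-x_m^s\|.\tag{9}$$

**Lemma B.1.** *If $\sum_k\|w_k\|^2<\infty$, or equivalently $\sum_k\|d_k\|^2<\infty$, then $\sum_k\mathrm{dist}(0,\partial F(\bar x^k))^2<\infty$.*

*Proof.* Optimality in (1) gives
$$\eta\,\mathrm{dist}(0,\partial F(\bar x^k))\le\frac2n\sum_i\|x_i^k-\bar x^k\|.$$
Let $l\in[k,k+T)$ be the next job of user $i$. Then $x_i^k=\bar x^{r_l}-w_l$ and $|r_l-k|<T$. By (9), $\|x_i^k-\bar x^k\|\le\|w_l\|+\sum_{|j-k|\le T}\|d_j\|$, which is square summable in $k$. ∎

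Let $R_k$ be the diameter of $\{\bar x^t:r_k\le t\le k\}$, and let $W_k=\sum_{r_k\le l<k}\|d_l\|^2$.

**Lemma B.2.** *If $R_k^2\le\beta^2W_k/n$ for all $k$, where $0\le\beta<(1-\lambda)/\alpha-1/2$, then $\sum_k\|d_k\|^2<\infty$.*

*Proof.* By (7), $\langle u_k,w_k\rangle\ge(1-\lambda^2)\|d_k\|^2/\alpha$. Insert $p=\bar x^k$ in the formula (1) for $V^{k+1}$ and apply (8):
$$\frac{n\eta}{1+\lambda}(V^k-V^{k+1})\ge\Big(\frac{1-\lambda}\alpha-\frac12\Big)\|d_k\|^2-\|d_k\|R_k .$$
For a given $l$, each user has at most one job $k$ with $r_k\le l<k$. Hence $\sum_{k\le K}W_k\le n\sum_{k\le K}\|d_k\|^2$. By Cauchy–Schwarz, $\sum_{k\le K}\|d_k\|R_k\le\beta\sum_{k\le K}\|d_k\|^2$. Now sum the displayed inequality and use $V^{K+1}\ge F^\star$. ∎

### B.2 The proof of Theorem 4.1 under (III) or (IV)

By (9), $R_k^2\le(1+\lambda)^2\tau W_k/n^2$. Lemmas B.1 and B.2 therefore settle (III).

For (IV) we need a bound on $R_k$ that does not involve the delay. Fix $\rho>0$, times $r_k\le s<t\le k$, and a user $i\ne i_k$. Let $l_1<\dots<l_m$ be its jobs in $[s,t)$. Call $l_j$ *short* if $j\ge2$ and $\|d_{l_j}\|\le\rho$.

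A short job $l$ has $r_l\in[r_k,k]$ and $\|x_i^l-\bar x^{r_l}\|\le2\rho/\alpha$. If $l'$ and $l''$ are the first and last short jobs, it follows that $\|x_i^{l''}-x_i^{l'}\|\le R_k+4\rho/\alpha$. Each of the jobs $l_j$ outside $[l',l'')$, except possibly $l_1$ and $l''$, has $\|d_{l_j}\|\le\|d_{l_j}\|^2/\rho$. The two exceptions cost at most an extra $\rho$ each. So, whether or not short jobs exist,
$$\|x_i^t-x_i^s\|\le R_k+\frac{6\rho}\alpha+\frac1\rho\sum_j\|d_{l_j}\|^2 .$$

User $i_k$ does not move between $s$ and $t$. Thus (9) gives
$$nR_k\le(1+\lambda)\Big[(n-1)\Big(R_k+\frac{6\rho}\alpha\Big)+\frac{W_k}\rho\Big].$$
Since $n-(1+\lambda)(n-1)=\chi$, we obtain $\chi R_k\le12n\rho/\alpha+2W_k/\rho$. Optimizing over $\rho$ yields $R_k^2\le96nW_k/(\alpha\chi^2)$.

Take $\beta=10n/(\chi\sqrt\alpha)$. Under (IV),
$$\alpha\beta\le\tfrac{10}{11}\chi<\chi-\alpha/2\le1-\lambda-\alpha/2,$$
so Lemmas B.1 and B.2 apply. ∎

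### B.3 A Lyapunov function with capped backward weights

Assume (I) or (II). Put $\delta=1-\alpha$ under (I) and $\delta=\delta_n$ under (II), so that $\lambda\le\delta/100\le1/100$. Put $\kappa=8\lambda$. Below, $C$ and $O(\cdot)$ involve only absolute constants.

Fix $K$, and list the reads and writes of jobs $0,\dots,K-1$ in time order. The read of job $k$ goes between writes $r_k-1$ and $r_k$, with ties broken arbitrarily.

Between two events, user $m$ has a *stored* point $x_m$. If it has read but not yet written, it also has a *pending* point $x_m^+$, the output of its current job. We assign weights $a_m\ge0$ and $b_m\ge0$ to these points, with $b_m=0$ if nothing is pending. They will always satisfy
$$\sum_m(a_m+b_m)=\kappa,\qquad v_m:=\frac1n-a_m-b_m\ge0 .$$
We call $v_m$ the *vacancy* of user $m$.

After the last event, set $a_m=\kappa/n$. Then move **backward** through the events.

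- **Write of job $k$ by user $i$.** Define $\omega_k:=a_i$, and replace $(a_i,b_i)=(\omega_k,0)$ by $(0,\omega_k)$.
- **Read of job $k$ by user $i$.** Here $b_i=\omega_k$. Set $b_i=0$ and add $(1-\alpha)\omega_k$ to $a_i$. Then distribute the *flux* $\varphi_k:=\alpha\omega_k$ over $a_1,\dots,a_n$ in proportion to the vacancies.

The distribution multiplies all vacancies by $(1-\kappa)/(1-\kappa+\varphi_k)$, so they stay nonnegative. User $m$ receives the share
$$\pi_m=\frac{v_m}{1-\kappa},$$
where $v_m$ is the resulting vacancy, that is, the vacancy just *before* the read.

Between events, define
$$Q(p)=\eta F(p)+\sum_m\big[a_mD_m(p,x_m)+b_mD_m(p,x_m^+)\big].$$
This function is strongly convex with modulus at least $\kappa(1-\lambda)-\lambda\ge6\lambda$. A write does not change it.

Just before the read of job $k$, let $p_k$ be the minimizer of $Q$ and let $\mathcal P_k$ be the set of pending jobs. Put
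$$q_k=\bar x^{r_k}-p_k,\qquad S_k=\sum_m\pi_mD_m(\bar x^{r_k},x_m),\qquad E_k=\delta\|w_k\|^2+\lambda\|q_k\|^2+S_k .$$

**Lemma B.3 (Descent at a read).** *The read of job $k$ decreases $\min Q$ by at least*
$$\varphi_k\Big[\Big(\frac{1-\alpha}2-7\lambda\Big)\|w_k\|^2+\lambda\|q_k\|^2+S_k-\alpha\sum_{l\in\mathcal P_k}\varphi_l\|w_l\|^2\Big],$$
*and moves the minimizer of $Q$ by at most $C\varphi_k\sqrt{E_k}/\lambda$.*

*Proof.* Drop the index $k$, and write $\bar x=\bar x^{r_k}$ and $\tilde x=\tilde x^{r_k}$. In forward time, the read adds $\varphi(A-B)$ to $Q$, where
$$A=\frac1\alpha\big[D_i(\cdot,x_i^+)-D_i(\cdot,x_i)\big]+D_i(\cdot,x_i),\qquad B=\sum_m\pi_mD_m(\cdot,x_m).$$
We estimate both at $p=p_k$.

*Upper bound on $A$.* We have $p-x_i=w-q$ and $u=\alpha w-2h$. By (8),
$$A(p)\le\frac{1+\lambda}{2\alpha}\|d\|^2+\frac{\|q\|^2-\|w\|^2}2+\frac2\alpha\langle h,w-q\rangle+\frac\lambda2\|w-q\|^2 .$$
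By (7), $\|d\|\le\alpha\|w\|/(1-\lambda)$. So the first term is at most $(\alpha/2+2\lambda)\|w\|^2$, and the third is at most $4\lambda\|w\|^2+\frac32\lambda\|q\|^2$. The fourth is at most $\lambda\|w\|^2+\lambda\|q\|^2$. Hence
$$A(p)\le-\Big(\frac{1-\alpha}2-7\lambda\Big)\|w\|^2+\frac{1+5\lambda}2\|q\|^2.\tag{10}$$

*Lower bound on $B$.* Let $e=\sum_{l\in\mathcal P}\omega_lu_l$. Since $\eta\nabla f+\frac1n\sum_m\nabla\phi_m$ is the identity map, optimality of $p$ reads
$$\tilde x-p+\sum_mv_m(\nabla\phi_m(p)-\hat x_m)+e\in\eta\,\partial g(p).$$
Also $\tilde x-\bar x\in\eta\,\partial g(\bar x)$. Monotonicity of $\partial g$ gives
$$\sum_mv_m\langle\hat x_m-\nabla\phi_m(p),q\rangle\ge\|q\|^2+\langle e,q\rangle .$$
The inner product on the left equals $D_m(p,x_m)+D_m(\bar x,p)-D_m(\bar x,x_m)$. Dividing by $1-\kappa$ turns $v_m$ into $\pi_m$, so
$$B(p)\ge S-\frac{1+\lambda}2\|q\|^2+\frac{\|q\|^2+\langle e,q\rangle}{1-\kappa}.$$
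Now use the three estimates
$$|\langle e,q\rangle|\le\frac\kappa2\|q\|^2+\frac{\|e\|^2}{2\kappa},\qquad\|e\|^2\le\kappa\sum_{l\in\mathcal P}\omega_l\|u_l\|^2,\qquad\|u_l\|\le\frac{1+\lambda}{1-\lambda}\,\alpha\|w_l\|.$$
With $\kappa=8\lambda\le0.08$, they give
$$B(p)\ge S+\frac{1+7\lambda}2\|q\|^2-\alpha\sum_{l\in\mathcal P}\varphi_l\|w_l\|^2.\tag{11}$$
The new minimum is at most $Q(p)+\varphi(A(p)-B(p))$. So (10) and (11) prove the first claim.

*Movement of the minimizer.* We have
$$\nabla A(p)=-u/\alpha+\nabla\phi_i(p)-\nabla\phi_i(x_i)=-q+O(\lambda\|w\|+\lambda\|q\|),$$
$$\nabla B(p)=\sum_m\pi_m(\nabla\phi_m(p)-\nabla\phi_m(x_m))=-q+O(\lambda\|q\|+\sqrt S).$$
The new $Q$ therefore has a subgradient of norm $O(\varphi\sqrt E)$ at $p$. Strong convexity proves the second claim. ∎

**Lemma B.4 (Flux).** *Let $\Phi$ be the total flux of the reads in a stretch of consecutive events.*

- *(a) If the stretch contains at most $t$ writes, then $\Phi\le18\lambda(1+4\alpha t/n)$.*
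- *(b) Under (II), if some user does not write in the stretch, then $\Phi\le9n\lambda$.*

*Proof.* (a) First suppose there are at most $t_0=\lfloor n/(2\alpha)\rfloor$ writes. Call the weight present at the end of the stretch *old*. Going backward, call weight *new* once it has been distributed as flux, and split the two kinds in proportion at each read.

Old weight contributes at most $\kappa$ to $\Phi$. The new weight held by any one user never exceeds $\Phi/(n(1-\kappa))$. It can reach a pending point only through a write in the stretch, and the corresponding read releases a fraction $\alpha$ of it. Therefore
$$\Phi\le\kappa+\frac{\alpha t_0\Phi}{n(1-\kappa)}\le\kappa+\frac{\Phi}{1.84},$$
which gives $\Phi\le18\lambda$. A general stretch splits into at most $1+t/t_0\le1+4\alpha t/n$ such pieces.

(b) Here $\kappa\le1/(25n)$, so $\pi_m\ge v_m\ge0.96/n$. If user $m$ does not write, then going backward $a_m$ never decreases, and it gains at least $0.96\,\Phi/n$. Since $a_m\le\kappa$, the claim follows. ∎

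**Lemma B.5.** $\sum_{k<K}\varphi_kE_k\le10\,\eta\Delta_0$.

*Proof.* Before the first event, $\min Q\le\eta V^0$, because $a_m\le1/n$ and $b_m=0$. After the last event, $\min Q\ge\eta F^\star$. Let $\Phi_k$ be the total flux of the reads made while job $k$ is pending. Sum Lemma B.3 over $k$ and exchange the order of summation in its last term:
$$\sum_{k<K}\varphi_k\Big[\Big(\frac{1-\alpha}2-7\lambda-\alpha\Phi_k\Big)\|w_k\|^2+\lambda\|q_k\|^2+S_k\Big]\le\eta\Delta_0 .$$

Under (I), Lemma B.4(a) shows that the coefficient of $\|w_k\|^2$ is at least
$$\delta/2-25\lambda-72\alpha^2\lambda\tau/n\ge\delta/10 .$$

Under (II), the term $m=i_k$ of $S_k$ gives $S_k/2\ge\|w_k\|^2/(5n)$. We spend half of $S_k$ in this way. By Lemma B.4(b), the coefficient becomes at least $\delta/5-7\lambda-9n\lambda\ge\delta/10$. ∎

### B.4 The proof of Theorem 4.1 under (I) or (II)

Call a job *alive* at a given moment if its output is then stored or pending. The output of job $l$ carries weight at most $\omega_l$, because going backward $a_m$ can only grow between two writes of user $m$.

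Consider a moment at which exactly $t\ge T$ writes have been made. Every stored point is then the output of a job. So
$$\text{at most }2n\text{ jobs are alive, they lie in }[t-T,t+T),\text{ and }\sum_{l\text{ alive}}\omega_l\ge\kappa.\tag{12}$$

**Summability.** Let $\theta=\alpha/(3n)$. Just before the read of a job $j$, every user $m$ has $a_m+b_m+v_m=1/n$ and $a_m\ge\alpha\omega_jv_m$. Hence
$$\max\{a_m,b_m\}\ge\theta\omega_j.\tag{13}$$
For $m=i_j$ we have $b_m=0$. So the preceding job $j'$ of the same user satisfies $\omega_{j'}\ge\theta\omega_j$.

Let $k\le K-4T$. By (12) with $t=k+3T$, some job $j\in[k+2T,k+4T)$ has $\omega_j\ge\kappa/(2n)$. Note that $r_j>k+T$. By (12) and (13), applied just before the read of $j$, user $i_k$ has a job $l\in(k,k+5T)$ with $\omega_l\ge\theta\omega_j$. Following that user's jobs back to $k$ gives
$$\omega_k\ge\theta^{5T}\kappa/(2n).$$
This bound does not depend on $K$. Lemma B.5 thus gives $\sum_k\|w_k\|^2<\infty$, and Lemma B.1 proves tolerance.

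**The rate.** For $3T\le t\le K$, let $\Sigma_t$ be the sum of $\varphi_lE_l$ over the jobs $l<K$ with $|l-t|\le4T$. By (12), some job $k\in[t-T,t+T)$ has $E_k\le\Sigma_t/(\alpha\kappa)$. In particular,
$$\lambda^2\|q_k\|^2\le\Sigma_t/\alpha.\tag{14}$$

Since $r_k\ge T$, (12) also applies just before the read of job $k$. Let $l$ be alive at that moment, with output $o_l$ and current weight $c_l\le\omega_l$. By (7), $\|o_l-\bar x^{r_l}\|\le2\delta\|w_l\|$. Hence
$$\|o_l-p_l\|^2\le CE_l/\lambda .$$

The stretch from the read of $l$ to the read of $k$ contains at most $2T$ writes, of which at most one is by user $i_l$. Every job $j$ read in it has $|j-t|\le4T$. By Lemma B.4, its flux is at most $\Psi$, where $\Psi=18\lambda(1+8\alpha T/n)$ under (I) and $\Psi=1$ under (II). Lemma B.3 and Cauchy–Schwarz give
$$\|p_l-p_k\|^2\le C\,\Psi\,\Sigma_t/\lambda^2 .$$

Optimality of $p_k$ and $\sum_lc_l=\kappa$ now yield
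$$\eta^2\,\mathrm{dist}(0,\partial F(p_k))^2\le C\kappa\sum_{l\text{ alive}}c_l\|o_l-p_k\|^2\le C\Big(\frac1\alpha+\Psi\Big)\Sigma_t .$$
Since $\mathcal G$ is $3L$-Lipschitz, (14) gives the same bound for $\eta^2\|\mathcal G(\bar x^{r_k})\|^2$.

By Lemma B.5, $\sum_t\Sigma_t\le90\,T\eta\Delta_0$. For $K\ge6T$ there are at least $K/2$ values of $t$, so one of them has $\Sigma_t\le180\,T\eta\Delta_0/K$. This proves (3). ∎

## C The Analysis of Communication Complexity

### C.1 A slow example

**Lemma C.1.** *If $\varepsilon^2\le L\Delta/64$, then $\mathcal K(\alpha,\eta)\ge T\Delta/(32\alpha\eta\varepsilon^2)$. The schedule that shows this has delay less than $n$.*

*Proof.* Put $G=2\varepsilon$ and $R=\Delta/(2G)$. On $\mathbb R$, take $g=0$, $x^0=-\eta G$, and identical losses with
$$f_i'(x)=\min\{0,\,-G+L(x-R)_+\}.$$
Then $x_i^0=0$, and $\Delta_0\le F(0)-F^\star=GR+G^2/(2L)\le\Delta$.

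In each period, users $1,\dots,n-1$ read together and then write. After that, user $n$ performs $T-n+1$ jobs. As long as all points are at most $R$, the method is
$$x_{i_k}^{k+1}=(1-\alpha)x_{i_k}^k+\alpha\bar x^{r_k},\qquad\bar x^k=\frac1n\sum_ix_i^k+\eta G .$$
By induction, throughout the first $t$ periods,
$$x_i\le2t\alpha\eta G\ \ (i<n),\qquad x_n,\ \bar x\le2(t\alpha+1)\eta G .$$

Let $M=R/(2\eta G)=\Delta/(16\eta\varepsilon^2)$, which is at least $4$. All points stay at most $R$ for $\lfloor(M-1)/\alpha\rfloor\ge M/(2\alpha)$ periods. During this time $|F'(\bar x^k)|=2\varepsilon$. ∎

### C.2 The proof of Theorem 5.1

**Upper bound.** The first tuning satisfies (I) with $\tau=T$, and has $\alpha^2\lambda T/n\le1$. The second satisfies (II). In both cases (3) gives the stated order.

**Lower bound.** Fix $(\alpha,\eta)$. Suppose first that $(n-1)\lambda\ge1$ and $T\ge40n/(\alpha^2\lambda)$. Then the schedule of Theorem 3.1 has window $T$. Replace $f_i$ by $\rho^2f_i(\cdot/\rho)$ and $x^0$ by $\rho x^0$, with $\rho$ chosen so that $\Delta_0=\Delta$. For all $k$,
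$$\|\nabla F(\bar x^k)\|^2\ge c_0\alpha^2\lambda^3L\Delta\ge\frac{40c_0n\lambda^2L\Delta}T>\frac{c_0L\Delta}{nT}\ge\varepsilon^2 .$$
Hence $\mathcal K(\alpha,\eta)=\infty$.

Otherwise $\lambda<1/(n-1)$ or $\alpha^2\lambda<40n/T$. In either case,
$$\frac1{\alpha\lambda}\ge\min\Big\{n-1,\ \sqrt{\frac T{40n}}\Big\},$$
and Lemma C.1 completes the proof. ∎

## References

[1] Q. Tran-Dinh, N. H. Pham, D. T. Phan and L. M. Nguyen. FedDR – Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021. arXiv:2103.03452.

[2] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30(1):149–181, 2020.

[3] T.-H. Chang, M. Hong, W.-C. Liao and X. Wang. Asynchronous distributed ADMM for large-scale optimization, Part I: Algorithm and convergence analysis. arXiv:1509.02597.

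[4] K. Mishchenko, F. Iutzeler and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. arXiv:1806.09429.

[5] X. Wu, C. Liu, S. Magnússon and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *ICML*, 2023. arXiv:2305.08535.

[6] A. Koloskova, S. U. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307.

[7] K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

[8] Delay-independent constant stepsizes suffice for pure asynchronous SGD. Preprint, arXiv:2612.47628.

[9] P. Latafat, A. Themelis, M. Ahookhosh and P. Patrinos. Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. *SIAM J. Optim.*, 32(3), 2022.

[10] A. Nedić and J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Trans. Automat. Control*, 62(2), 2017.

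[11] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.
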